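# The Dimension-Free Minimax Rate of Non-Convex Byzantine-Resilient Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Byzantine devices know the honest data, guarantees for federated learning are usually proved by uniform convergence, and they deteriorate with the model dimension. We determine what can be guaranteed in unrestricted dimension for smooth non-convex population risks. There are $m$ devices with $n$ samples each, at most $f\le m/8$ of them are Byzantine, and the loss gradients have a bounded moment of order $r\in(1,2]$. The server has private randomness and must succeed with probability $2/3$. Up to a factor polylogarithmic in $mn$, the smallest achievable gradient norm equals the rate of one-pass normalized stochastic gradient descent on $mn/(f+1)$ clean samples. For $r=2$ and a Byzantine fraction $\alpha>0$, this is of order $(\alpha/n)^{1/4}$, whereas a single gradient can be estimated to accuracy $(\alpha/n)^{1/2}$. The lower bound allows unlimited communication, computation and data reuse, and its adversary alters at most $f$ samples in total. Its instances have finite but extremely large dimension.

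## 1 Introduction

Federated learning at the edge trains large models on small local datasets. The data may be heavy-tailed, and some devices may be Byzantine. In the standard statistical model for this setting [2], [3], the Byzantine devices are omniscient: they know what the honest devices hold.

Tao et al. [1] studied this model under a second-moment assumption. They stressed that the iterates depend on the training data, so their analysis has to control the gradient error at all parameters simultaneously. That step costs a polynomial factor in the dimension $d$, and they left the high-dimensional problem open. Stronger aggregation rules do not remove the cost. For smooth non-convex losses, Zhu et al. [4] reach a gradient norm of

$$\widetilde{\mathcal O}\Big(\sigma\sqrt{\frac{\alpha}{n}+\frac{d}{mn}}\Big),\tag{1}$$

where $\alpha=f/m$ and $\sigma^2$ bounds the gradient covariance.

It is tempting to blame the proof technique. If the gradients have second moment at most $\sigma^2$, then the gradient at one fixed point can be estimated with $d$ replaced by $1$ in (1). Also, without Byzantine devices, stochastic gradient descent (SGD) has a rate that does not involve $d$. This leads to the question we study.

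*What is the best guarantee for non-convex Byzantine-resilient learning that holds in every dimension?*

We answer it up to logarithmic factors, for constant success probability.

### 1.1 Main Contributions

Let $N=mn$. Suppose that the population risk is $L$-smooth with initial gap $\Delta$, and that the loss gradients have $r$-th moment at most $\sigma^r$, where $r\in(1,2]$. Put $r'=r/(r-1)$ and

$$\varepsilon_*=\min\Big\{\sigma,\ \sqrt{L\Delta},\ \Big(\frac{L\Delta\,\sigma^{r'}(f+1)}{N}\Big)^{\frac1{2+r'}}\Big\}.\tag{2}$$

Our main result is a lower bound (Theorem 3). In sufficiently large dimension, no protocol finds a point with gradient norm at most $c\,\varepsilon_*/\ln^4(eN)$ with probability $2/3$. This holds even if the server receives every dataset and has unlimited computing power.

For $f\le m/8$ the bound is tight up to the logarithmic factor (Theorem 1). A server with private randomness attains $\mathcal O(\varepsilon_*)$ by choosing about $m/(f+1)$ devices at random and running normalized SGD on their data, with no robust aggregation.

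For $r=2$, the main term of the rate is

$$\Big[L\Delta\sigma^2\Big(\frac{\alpha}{n}+\frac1{mn}\Big)\Big]^{1/4}.$$

Thus no algorithm can remove $d$ from (1). Moreover, in unrestricted dimension, having more than about $1/\alpha$ devices improves the worst-case accuracy by at most a polylogarithmic factor in $N$.

If the loss gradients are Lipschitz in mean square, we obtain matching bounds with exponent $1/3$ in place of $1/4$, in the parameter range (3) below (Theorems 2 and 4).

### 1.2 Technical Challenges

Oracle lower bounds hide the solution in a region that the algorithm has not queried. Our server sees every sampled loss at every point, so a different argument is needed. It has three parts.

First, the server must be forced to use many samples, since otherwise it avoids the corrupted ones by subsampling. We place mean estimation tasks on a tree. Solving a task overfits some sample, and that sample reveals nothing about the estimation tasks below it.

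Second, using a corrupted sample must be harmful, although that sample looks honest. The population contains many random keys, and the adversary builds its samples from keys that no honest sample happens to show. Overfitting such a sample multiplies the correct final answer by a sign that the server cannot know.

Third, these tasks must become a smooth risk with no other approximate stationary points, including saddles. This is easy if successive tasks live at geometrically decreasing scales, but the smoothness constant then grows exponentially. We give an expanding embedding in which resolving accuracy $e^{-T}$ costs an initial gap of only $\mathcal O(T)$. This step is what makes the bound tight.

### 1.3 Related Work

The statistical rates in [1]–[4] rely on uniform convergence. Dimension-free rates are known for streaming methods that draw fresh samples at each step [5], [6]. For $r=2$, the main term in (2) is the familiar rate of those methods after $n$ steps. Our contribution is that no use of the stored data can beat it against an omniscient adversary.

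The lower bounds in [7], [8] count oracle calls, so they do not apply to a server that reuses its samples freely. Ours counts samples, as in the global oracle model of Foster et al. [9]. It includes the case $f=0$, but its main content is the factor $f+1$. For convex risks with outliers, optimal rates under a covariance bound appear in [10]. Boudou et al. [11] show that Byzantine failures hurt the generalization of gradient methods with a specific aggregation rule.

We borrow several ideas. The overfitting identity is the fingerprinting argument of [12], [13]. Eliminating traced samples repeatedly comes from adaptive data analysis [14], [15], although there the learner cannot inspect future queries. Components of the population that are missing from every sample were used against empirical risk minimization in [16], [17]. The square-root weights in our embedding follow Bourgain's embedding of trees [18]. Making informative samples rare is a device from [7], [8], and our smoothing is that of Lasry and Lions [19].

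### 1.4 Road Map

Section 2 defines the model. Section 3 gives the upper bounds. Section 4 constructs the hard instances and proves the lower bounds. Section 5 discusses what remains open.

## 2 Problem Setup and Preliminaries

### 2.1 Federated Learning Problem

A known loss $\ell(w,z)$, $w\in\mathbb R^d$, and an unknown distribution $\mathcal D$ define the population risk $R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. Each of $m$ devices holds $n$ independent samples from $\mathcal D$.

In each round, at most $f$ devices are Byzantine and send arbitrary messages. The adversary knows $\mathcal D$, all $N$ samples and the protocol, and may use this knowledge to select the Byzantine devices. It cannot predict the server's future random choices. Our upper bounds allow the Byzantine set to change between rounds, while our lower bounds use a fixed set.

A protocol *has accuracy $\varepsilon$* if its output satisfies $\Pr(\|\nabla R(\widehat w)\|\le\varepsilon)\ge2/3$ for every admissible distribution and every adversary.

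### 2.2 Preliminaries

Norms are Euclidean norms or the corresponding operator norms. The letters $c,C$ denote positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** $R$ is $L$-smooth and $R(0)-\inf R\le\Delta$.

**Assumption 2.** For every $w$, $\mathbb E\nabla\ell(w,z)=\nabla R(w)$ and $\mathbb E\|\nabla\ell(w,z)\|^r\le\sigma^r$, where $r\in(1,2]$.

For $r=2$, Assumption 2 implies the coordinate-wise raw moment condition of [1] with constant $\sigma^2$. The next assumption is used only in Theorems 2 and 4.

**Assumption 3.** For all $w,w'$, $\mathbb E\|\nabla\ell(w,z)-\nabla\ell(w',z)\|^2\le L^2\|w-w'\|^2$.

Under Assumption 3 we take $r=2$ and consider the following rate and parameter range:

$$\bar\varepsilon=\Big(\frac{L\Delta\sigma(f+1)}N\Big)^{1/3},\qquad \sigma\sqrt{\frac{f+1}{N}}\le\bar\varepsilon\le\sigma.\tag{3}$$

## 3 Learning from a Random Set of Devices

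### 3.1 Algorithm Design

**Algorithm 1** (with $S$ steps and batch size $B$).

1. Every device uploads its data.
2. The server then selects $m_0=\lfloor m/\max\{1,8f\}\rfloor$ devices uniformly at random.
3. Starting from $w_0=0$, it sets $w_{t+1}=w_t-\sqrt{2\Delta/(LS)}\,g_t/\|g_t\|$, with $0/0=0$. Here $g_t$ is the average gradient at $w_t$ of $B$ unused samples from the selected devices.
4. It returns a uniformly random point among $w_0,\dots,w_{S-1}$. If $S=0$, it returns $0$.

### 3.2 Theoretical Results

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $f\le m/8$. In every dimension, Algorithm 1 with suitable $S,B$ has accuracy $C\varepsilon_*$.

**Theorem 2.** Suppose Assumptions 1–3 hold with $r=2$, $f\le m/8$, and (3) holds. In every dimension, there is a protocol with accuracy $C\bar\varepsilon$.

### 3.3 Analysis of Algorithm 1

The selected devices hold $m_0n\ge N/(16(f+1))$ samples. With probability at least $7/8$, none of them was Byzantine during the upload. By Markov's inequality at level $1/5$, it therefore suffices to bound $\mathbb E\|\nabla R(\widehat w)\|$ for the run on their true data. The remaining argument is standard.

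*Proof of Theorem 1.* We have $\|\nabla R(0)\|\le\min\{\sigma,\sqrt{2L\Delta}\}$. So $S=0$ suffices unless $\varepsilon_*$ equals the third term of (2) and $L\Delta\ge16\varepsilon_*^2$. In that case take $S=\lfloor L\Delta/(16\varepsilon_*^2)\rfloor$ and $B=\lfloor(\sigma/\varepsilon_*)^{r'}\rfloor$, so that $SB\le m_0n$.

Splitting the sampled gradients according to whether their norm exceeds $\sigma B^{1/r}$ gives $\mathbb E\|g_t-\nabla R(w_t)\|\le3\sigma B^{-1/r'}$. Also $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$ for all $v,g$. Summing the smoothness inequality over the steps yields

$$\mathbb E\|\nabla R(\widehat w)\|\le\sqrt{2L\Delta/S}+6\sigma B^{-1/r'}\le17\varepsilon_*.\qquad\square$$

*Proof of Theorem 2.* Replace steps 3 and 4 by SPIDER [20]. Under these assumptions, for $\varepsilon\le\sigma$, it attains $\mathbb E\|\nabla R(\widehat w)\|\le\varepsilon$ with $\mathcal O(L\Delta\sigma/\varepsilon^3+\sigma^2/\varepsilon^2)$ samples. By (3), this number is at most $m_0n$ for $\varepsilon=C\bar\varepsilon$ with $C$ large. If $C\bar\varepsilon>\sigma$, return $0$. $\square$

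## 4 Lower Bounds for All Protocols

### 4.1 Instance Design

Fix $p\in(0,1]$, which will be the probability that a sample is informative. Let $H_0$ be a sufficiently large absolute integer constant, and set

$$K=\Big\lceil\frac{300Np}{f+1}\Big\rceil,\qquad H=H_0N,\qquad h=H^{-2},\qquad\Lambda=H^4,\qquad\gamma=H^{-6},$$

$$\zeta=\gamma^{K+3},\qquad\eta=\zeta^2H^{-7},\qquad M=\lceil H^2\eta^{-N}\rceil,\qquad\omega=e^{-H^3}.$$

Then $K+1\le H$ and $\ln M\le CH^2\ln H$. Hence $\sqrt\omega\le\zeta$ and $K(M+2N)\omega\le1/H$.

**The tree.** Let $Q_1$ consist of the root. For $t=1,\dots,K$, choose a large integer $k_t$ as specified below, and then a finite set $\mathcal C_t\subset\mathbb R^{k_t}$. Put $Q_{t+1}=Q_t\times\mathcal C_t$. Nodes in $Q_{K+1}$ are leaves, the other nodes are internal, and $k_{K+1}=1$.

For $\|y\|\le1$, let $P_t(\cdot\mid y)$ be the law of the point of $\mathcal C_t$ nearest to $y+g/\Lambda$, where $g\sim\mathcal N(0,I_{k_t})$. We take $\mathcal C_t$ to be an $(h/10)$-net of a ball that contains $y+g/\Lambda$ with probability at least $1-\omega/2$ for every such $y$. The Gaussian tail bound gives

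$$\Pr_{u\sim P_t(\cdot\mid y)}\big(|\langle v,u-y\rangle|>h\big)\le\omega\qquad\text{whenever }\|v\|\le2.\tag{4}$$

**The hidden parameters.** A *Gaussian array* assigns an independent $\mathcal N(0,I/k_t)$ vector to each internal node $q\in Q_t$. Draw independent Gaussian arrays $\theta,\xi^1,\dots,\xi^M$ and independent uniform signs $\chi_1,\dots,\chi_M$. We call $\xi^\nu$ a *key*.

Consider a leaf $q$ reached along $q_{t+1}=(q_t,u_t)$. Let $\mathcal M(q)$ be the set of $\nu$ such that $\langle\xi^\nu_{q_t},u_t\rangle>2h$ for some $t$. For $A\subseteq[M]$, define

$$\operatorname{sg}(A)=\prod_{\nu\in A}\chi_\nu\ \text{ if }|A|\le H^6,\qquad\operatorname{sg}(A)=1\ \text{ otherwise}.$$

Extend $\theta$ to the leaves by $\theta_q=\operatorname{sg}(\mathcal M(q))$.

**The samples.** A sample is blank with probability $1-p$. Otherwise it is *informative*, and is generated from a fresh Gaussian array $\xi$ and a set $O\subseteq[M]$ that contains each index independently with probability $\eta$.

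- At an internal node, $v_q$ is the projection of $\theta_q+\xi_q$ onto the ball of radius $2$.
- At a leaf, $v_q=\operatorname{sg}(\mathcal M(q)\setminus O)$.
- The root and all leaves are *visible*. Any other node $(q,u)$ is visible if $q$ is visible and $|\langle v_q,u\rangle-\frac12|\le2h$.

The data point is $z=(b_q,b_qv_q)_q$, where $b_q$ is the indicator that $q$ is visible.

Call the hidden parameters *regular* if, at every internal node, $0.9\le\|\theta_q\|\le1.1$ and the Gram matrix of $\xi^1_q,\dots,\xi^M_q$ has norm at most $2$. Since $k_t$ is chosen after $Q_t$ and $M$, we can take every $k_t\ge H^7$ large enough for the following two properties.

First, with probability at least $1-1/H$, the parameters are regular and $N$ further independent arrays all satisfy $\|\xi_q\|,\|\theta_q+\xi_q\|\le2$ at every internal node. Second, for regular parameters,

$$\mathbb E\langle v_q-\theta_q,y\rangle^2\le\zeta^2\|y\|^2\qquad\text{for all }q,y.\tag{5}$$

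At a leaf, (5) holds by the choice of $\eta$. Indeed, $v_q\ne\theta_q$ requires $O$ to contain one of the first $H^6+1$ elements of $\mathcal M(q)$.

**The residuals.** A *state* assigns a number $\psi_q\ge0$ and a vector $x_q\in\mathbb R^{k_t}$ to each $q\in Q_t$. Write $\psi_t,x_t$ for these collections at depth $t$. The states form the compact convex set

$$\mathcal P=\big\{a=(\gamma^t\psi_t,\gamma^tx_t)_{t\le K+1}:\ \|\psi_t\|\le1,\ \|x_q\|\le\psi_q\big\}.$$

This set contains $0$ and has diameter at most $C\gamma$. One should think of $\psi_q^2$ as the probability of reaching $q$, and of $y_q=x_q/\psi_q$ as the answer given there, with $0/0=0$. Define

$$U_1=1,\qquad U_{t+1}(q,u)=\psi_q\sqrt{P_t(u\mid y_q)},\qquad\mathbf c_t=\psi_t-U_t,$$

$$\mathbf e_t=\big(\langle\theta_q,x_q\rangle-\tfrac12\psi_q\big)_{q\in Q_t},\qquad\mathbf e_{z,t}=\big(b_q(\langle v_q,x_q\rangle-\tfrac12\psi_q)\big)_{q\in Q_t}.$$

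The population residual and the sample residual are given by

$$\rho(a)^2=\sum_t\gamma^{2t}\big(\|\mathbf c_t\|^2+\|\mathbf e_t\|^2\big),\qquad\rho_z(a)^2=\sum_t\gamma^{2t}\big(\|\mathbf c_t\|^2+\|\mathbf e_{z,t}\|^2\big).$$

The function $\rho_z$ is determined by $z$. It is at most $1$, and so is $\rho$ for regular parameters.

**The attack.** Let $I\subseteq[N]$ index the informative samples, and let $\mathcal U=\bigcap_{i\in I}O_i$, with $\mathcal U=[M]$ if $I$ is empty. No sample depends on a key or sign indexed by $\mathcal U$. The adversary chooses a uniformly random subset $I^*\subseteq I$ of size $\min\{f,|I|\}$. If $|\mathcal U|\ge N$, it regenerates the samples in $I^*$ using the first $|I^*|$ keys of $\mathcal U$ as their arrays, and keeps their sets $O_i$.

At most $f$ devices hold these samples, and they follow the protocol on the modified data. The adversary needs only the hidden parameters and the data, since it can draw the latent variables from their conditional law.

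### 4.2 Theoretical Results

The proof rests on three lemmas. The first says that almost all samples agree on how to improve any state whose residual is not tiny.

**Lemma 1.** Every $\rho_z$ is $4$-Lipschitz on $\mathcal P$. Suppose the parameters are regular and $\rho:=\rho(a)\ge\gamma^{K+2}$. Then there is $a^\circ\in\mathcal P$ with $\|a^\circ-a\|\le6\rho$ such that, with probability at least $1-2H^{-2}$ over an informative $z$,

$$\frac{\rho}{20}\le\rho_z(a)\le2\rho,\qquad\rho_z\big(a'+s(a^\circ-a')\big)\le\Big(1-\frac s2\Big)\rho_z(a')\tag{6}$$

for all $s\in[0,1]$ and all $a'\in\mathcal P$ with $\|a'-a\|\le\rho/200$.

The second lemma converts any residuals of this kind into smooth losses.

**Lemma 2.** Let $T\ge1$ be an integer and $W=C_*\sqrt{\ln(T+3)}$, where $C_*$ is a large absolute constant. Let $\mathcal P\ni0$ be a compact convex subset of a Euclidean space, of diameter at most $W^{-5}$. There are a dimension $d$, a map $\operatorname{dec}:\mathbb R^d\to\mathcal P$, and a rule assigning to each $4$-Lipschitz $\rho_z:\mathcal P\to[0,1]$ a function $J_z:\mathbb R^d\to\mathbb R$, with the following properties.

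1. Each $J_z$ is $W^4$-Lipschitz and $W^8$-smooth, and $J_z(0)-\inf J_z\le T+1$.
2. Let $z$ be random, let $w\in\mathbb R^d$, and put $a=\operatorname{dec}(w)$. Suppose there are $\rho\in[40e^{-T},1]$ and $a^\circ\in\mathcal P$ with $\|a^\circ-a\|\le6\rho$ such that (6) holds with probability at least $1-W^{-5}$. Then $\|\mathbb E\nabla J_z(w)\|\ge W^{-2}$.

The third lemma says that states with tiny residual cannot be found reliably.

**Lemma 3.** Let $\widehat a\in\mathcal P$ be any randomized function of the attacked data. The probability that the parameters are regular and $\rho(\widehat a)<\gamma^{K+2}$ is at most $0.6$.

These lemmas yield our main results.

**Theorem 3.** Let $m,n\ge1$, $0\le f\le m$, $r\in(1,2]$ and $L,\Delta,\sigma>0$. There are a dimension $d$ and a loss $\ell$ for which no protocol has accuracy $c\,\varepsilon_*/\ln^4(eN)$ over the distributions satisfying Assumptions 1 and 2. This holds even if the adversary only replaces at most $f$ samples before the protocol begins.

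**Theorem 4.** If $r=2$ and (3) holds, the same statement is true over the distributions satisfying Assumptions 1–3, with $\bar\varepsilon$ in place of $\varepsilon_*$.

### 4.3 Analysis of the Construction

#### 4.3.1 Proof of Lemma 1

Rounding cannot increase the Hellinger distance between two Gaussians, so

$$\big\|\sqrt{P_t(\cdot\mid y)}-\sqrt{P_t(\cdot\mid y')}\big\|\le\tfrac\Lambda2\|y-y'\|.$$

For two states, $\psi'_q\|y_q-y'_q\|\le\|x_q-x'_q\|+|\psi_q-\psi'_q|$. Thus $U_{t+1}$ is $\Lambda$-Lipschitz in $(\psi_t,x_t)$. We can therefore write

$$\rho_z(a)=\|\mathsf L_za-\mathsf N(a)\|.$$

Here $\mathsf L_za=(\gamma^t\psi_t,\gamma^t\mathbf e_{z,t})_t$ is linear with norm at most $3$, and $\mathsf N(a)=(\gamma^tU_t,0)_t$ is $H^{-2}$-Lipschitz. This proves the Lipschitz claim.

*The target state.* Move $y_q$ toward $0$ or toward $\theta_q/\|\theta_q\|$ until it reaches a point $y_q^\circ$ with $\langle\theta_q,y_q^\circ\rangle=\frac12$. Since $\|\theta_q\|\ge0.9$,

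$$\|y^\circ_q\|\le1,\qquad\|y_q^\circ-y_q\|\le5\,|\langle\theta_q,y_q\rangle-\tfrac12|.$$

Set $\psi^\circ_t=U_t$ and $x^\circ_q=\psi_q^\circ y_q^\circ$, where $U_t$ is evaluated at $a$. Then $a^\circ\in\mathcal P$ and $\|x^\circ_q-x_q\|\le|\mathbf c_t(q)|+5|\mathbf e_t(q)|$. Hence $\|a^\circ-a\|\le6\rho$.

Let $\widetilde\rho_z$ be the sample residual with every $b_q$ replaced by $1$. By (5) and Markov's inequality, with probability at least $1-2H^{-2}$,

$$\|\mathsf L_za^\circ-\mathsf N(a)\|\le H\zeta,\qquad|\widetilde\rho_z(a)-\rho|\le H\zeta.\tag{7}$$

Assume (7), and note that $H\zeta\le\rho/H$. In particular, $\rho_z(a)\le\widetilde\rho_z(a)\le2\rho$.

*Invisible nodes.* For $t\le K$, let $D_t^2=\sum_{q\in Q_t}(1-b_q)\psi_q^2$, so that $D_1=0$. The visible nodes at depth $t$ with $|\langle v_q,y_q\rangle-\frac12|>h$ have total weight $\sum\psi_q^2\le\|\mathbf e_{z,t}\|^2/h^2$. By (4), a random child of any other visible node is invisible with probability at most $\omega$. Therefore, for $t<K$,

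$$D_{t+1}\le\|\mathbf c_{t+1}\|+D_t+\|\mathbf e_{z,t}\|/h+\sqrt\omega.$$

Multiply by $\gamma^{t+1}$ and take the Euclidean norm over $t$. Since $\gamma/h=H^{-4}$, we get $(\sum_t\gamma^{2t}D_t^2)^{1/2}\le2\rho_z(a)+2\sqrt\omega$.

We also have $|\langle v_q,x_q\rangle-\frac12\psi_q|\le2.5\psi_q$. Hence $\widetilde\rho_z(a)\le6\rho_z(a)+5\sqrt\omega$, which together with (7) gives $\rho_z(a)\ge\rho/20$.

*Descent.* Put $a_s=a'+s(a^\circ-a')$. Then

$$\begin{aligned}\mathsf L_za_s-\mathsf N(a_s)={}&(1-s)[\mathsf L_za'-\mathsf N(a')]+s[\mathsf L_za^\circ-\mathsf N(a)]\\&+[\mathsf N(a')-\mathsf N(a_s)]+s[\mathsf N(a)-\mathsf N(a')].\end{aligned}$$

The last three terms have total norm at most $Cs\rho/H$. Since $\rho_z(a')\ge\rho/20-4\rho/200=0.03\rho$, this proves (6). $\square$

#### 4.3.2 Proof of Lemma 2

We need a smoothing operator that does not depend on the dimension.

**Lemma 4.** Let $\widehat J:\mathbb R^d\to\mathbb R$ be $G$-Lipschitz, and let $\epsilon>0$. There is a $(12G/\epsilon)$-smooth function $J$ with $|J-\widehat J|\le G\epsilon$ such that, for every $w$, $\nabla J(w)$ lies in the closed convex hull of the gradients of $\widehat J$ at its differentiability points within distance $\epsilon$ of $w$.

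*Proof.* With $\mu=\epsilon/(12G)$, take the Lasry–Lions envelope [19],

$$J(w)=\sup_u\inf_v\Big\{\widehat J(w+u+v)+\frac{\|v\|^2}{4\mu}-\frac{\|u\|^2}{2\mu}\Big\}.$$

It is both $1/\mu$-semiconvex and $1/\mu$-semiconcave, hence $1/\mu$-smooth, and $|J-\widehat J|\le G^2\mu$. The optimizers satisfy $\|u\|\le2G\mu$ and $\|v\|\le4G\mu$, so only values within distance $\epsilon/2$ of $w$ matter.

Suppose that $\langle\nabla\widehat J,e\rangle\le b$ almost everywhere in the $\epsilon$-ball. For small $s>0$, we then have $\widehat J(\cdot+se)\le\widehat J+sb$ on the $(\epsilon/2)$-ball, so $J(w+se)\le J(w)+sb$. The last claim follows by separation. $\square$

**An expanding embedding.** On any given Euclidean ball there is a smooth map $\varphi$ into a finite-dimensional space such that $\|\varphi\|\le1$, $\|\partial\varphi\|\le1$, $\|\partial^2\varphi\|\le2$, and

$$\|\varphi(a)-\varphi(a')\|\ge\tfrac12\min\{1,\|a-a'\|\}.$$

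To see this, start from the Hilbert space feature map of the kernel $e^{-\|a-a'\|^2/2}$, which satisfies the lower bound with slack. Its normalized chords over a ball form a relatively compact set. A suitable finite-dimensional orthogonal projection therefore preserves all four bounds.

Choose $\varphi$ on a ball containing $e^T\mathcal P$. Let $A(s)=s^2(1+s)^{-3/2}$ for $s\ge0$ and $A(s)=0$ for $s<0$. Define

$$\Phi(a,\tau)=\Big(a,\ \big(A(\tau-j)\,\varphi(e^ja)\big)_{j=0}^T\Big).$$

Write $\beta=\sqrt{\ln(T+3)}$ and $\kappa=e^{\max\{\tau,0\}}$.

**Lemma 5.** For all $\tau$, and almost all $\tau$ in the case of $\partial^2_\tau\Phi$,

$$\|\partial_\tau\Phi\|\le C\beta,\quad\|\partial_\tau^2\Phi\|\le C,\quad\|\partial_a\Phi\|,\|\partial_a\partial_\tau\Phi\|\le C\kappa,\quad\|\partial_a^2\Phi\|\le C\kappa^2.\tag{8}$$

For $a,a'\in\mathcal P$ and $\tau\le T+3$, the difference $\delta=\Phi(a,\tau)-\Phi(a',\tau)$ satisfies

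$$c\ln(1+\kappa\|a-a'\|)\le\|\delta\|\le C\ln(1+\kappa\|a-a'\|).\tag{9}$$

If in addition $\tau\ge1$, then

$$\langle\delta,\partial_\tau\delta\rangle\ge\frac{c\|\delta\|^2}{1+\|\delta\|}.\tag{10}$$

*Proof.* For $s>0$ we have $A^2\le s$, $0\le A'\le2(1+s)^{-1/2}$ and $|A''|\le C(1+s)^{-3/2}$. Summing squares over $j$ gives (8).

For $s\ge1$ we also have $A^2\ge s/8$ and $AA'\ge1/16$. Moreover, $\|\varphi(e^ja)-\varphi(e^ja')\|$ is of order $\min\{1,e^j\|a-a'\|\}$.

Suppose that $\kappa\|a-a'\|\le e^6$. A geometric sum gives $\|\delta\|\le C\kappa\|a-a'\|$. If $\tau<1$, the reverse bound comes from the linear block of $\Phi$. Otherwise it comes from an index with $\tau-j\in[1,3]$, and the same index gives (10).

Now suppose that $\kappa\|a-a'\|=e^\lambda$ with $\lambda>6$, so that $\tau\ge\lambda$. The indices with $\tau-j\le\lambda$ have feature differences of constant order, and at least $\lambda/3$ of them have $\tau-j\ge1$. The remaining indices contribute $\mathcal O(\lambda)$ to $\|\delta\|^2$. Hence $\|\delta\|$ is of order $\lambda$, and $\langle\delta,\partial_\tau\delta\rangle\ge c\lambda$. $\square$

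**The losses.** For $w=(X,\tau)$, define

$$g_z(a,\tau)=\max\{-\tau,\ \tau+2\ln\rho_z(a),\ \tau-2T\},$$

$$\widehat J_z(w)=\min_{a\in\mathcal P}\big\{g_z(a,\tau)+W\|X-\Phi(a,\tau)\|\big\}+W^3(\tau-T-1)_+.$$

In the rest of this proof, the constants $c,C$ do not depend on $C_*$. By (8), $\widehat J_z$ is $2W^3$-Lipschitz. Also $\widehat J_z\ge-T$ and $\widehat J_z(0)\le0$. Let $J_z$ be given by Lemma 4 with $\epsilon=W^{-4}$. This proves property 1.

Let $\operatorname{dec}(w)$ be a measurable choice of $a\in\mathcal P$ minimizing $\|X-\Phi(a,\tau)\|$. Fix $w$ as in property 2, and let $D$ be this minimal distance.

If $\tau\ge T+2$, then $\partial_\tau\widehat J_z\ge1$ almost everywhere within distance $W^{-4}$ of $w$, and we are done. So assume that $\tau<T+2$.

Consider any $z$, any $w'=(X',\tau')$ within distance $W^{-4}$ of $w$, and any minimizer $a'$ in the definition of $\widehat J_z(w')$. By (9),

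$$|g_z(a,\tau')-g_z(a',\tau')|\le2\ln(1+4e^{\tau'}\|a-a'\|)\le C\|\Phi(a,\tau')-\Phi(a',\tau')\|.$$

Comparing $a'$ with $a$ in the minimum gives $\|X'-\Phi(a',\tau')\|\le(1+C/W)\|X'-\Phi(a,\tau')\|$. Using (8), we obtain

$$D\le\|X-\Phi(a',\tau)\|\le D+\frac CW\,(D+W^{-2}).\tag{11}$$

**Points near the embedded set: $D\le W^{-2}$.** By (9) and (11), $\kappa\|a'-a\|\le CW^{-2}$. Let $z$ satisfy (6). We choose $\dot\tau\in\{\pm1\}$ and $\iota\in\{0,2\}$, independently of $z,w',a'$, so that $g_z$ has right derivative at most $-1$ at $s=0$ along

$$s\mapsto\big(a'+s\iota(a^\circ-a'),\ \tau'+s\dot\tau\big).\tag{12}$$

- If $e^\tau\rho\le1/4$, only the branch $-\tau$ of $g_z$ is active at $(a',\tau')$. Take $(\dot\tau,\iota)=(1,0)$.
- If $e^\tau\rho\ge40$, that branch is inactive. Take $(\dot\tau,\iota)=(-1,0)$.
- Otherwise $\|a'-a\|\le\rho/200$, and the branch $\tau-2T$ is inactive because $\rho_z(a')\ge0.03\rho>e^{-T}$. Take $(\dot\tau,\iota)=(1,2)$. By (6), $\ln\rho_z$ decreases at rate at least $1$, so both remaining branches do too.

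Whenever $\dot\tau=1$ we have $\tau\le T$. Thus the last term of $\widehat J_z$ does not increase in any of the three cases.

Define the direction

$$\dot w=\big(\dot\tau\,\partial_\tau\Phi(a,\tau)+\iota\,\partial_a\Phi(a,\tau)(a^\circ-a),\ \dot\tau\big).$$

When $\iota=2$ we have $\kappa\rho\le40$. So (8) shows that $\|\dot w\|\le C\beta\le W$. It also shows that the first component of $\dot w$ is within $CW^{-2}$ of the initial velocity of $\Phi$ along (12).

Now use (12) as a candidate in the minimum defining $\widehat J_z(w'+s\dot w)$. The upper right derivative of $\widehat J_z$ at $w'$ in direction $\dot w$ is at most $-1+C/W\le-\frac12$. Lemma 4 then gives $\langle\nabla J_z(w),\dot w\rangle\le-\frac12$.

The samples that violate (6) contribute at most $W^{-5}\cdot2W^3\cdot W$ to the expectation. Hence $\langle\mathbb E\nabla J_z(w),\dot w\rangle\le-\frac14$, and $\|\mathbb E\nabla J_z(w)\|\ge1/(4W)\ge W^{-2}$.

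**Points away from the embedded set: $D>W^{-2}$.** Write $\Phi'=\Phi(a',\tau)$, $V'=\partial_\tau\Phi(a',\tau)$ and $\mathbf n'=(X-\Phi')/D$. Freezing the minimizer $a'$ gives a function that touches $\widehat J_z$ from above at $w'$. Moreover, $g_z(a',\cdot)$ plus the last term of $\widehat J_z$ is convex in $\tau$, with slopes at least $-1$. So at each differentiability point $w'$, (8) and (11) give

$$\|\nabla_X\widehat J_z(w')-W\mathbf n'\|\le C,\qquad\partial_\tau\widehat J_z(w')\ge-W\langle\mathbf n',V'\rangle-C\beta.$$

Suppose for a contradiction that $\|\mathbb E\nabla J_z(w)\|<1$. By Lemma 4, some finite convex combination of these gradients has norm below $1$. Denote the corresponding average by $\mathsf E$. Then

$$\|\mathsf E\mathbf n'\|\le C/W,\qquad-\mathsf E\langle\mathbf n',V'\rangle\le C\beta/W.\tag{13}$$

First let $D\le D_*$, where $D_*$ is a small absolute constant. Then (9) and (11) give $\kappa\|a'-a\|\le CD$. By convexity, $\bar a=\mathsf Ea'\in\mathcal P$. Taylor's theorem and (8) give

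$$\|\mathsf E\Phi'-\Phi(\bar a,\tau)\|\le CD^2\le D/2.$$

Since $\|X-\Phi(\bar a,\tau)\|\ge D$, it follows that $\|\mathsf E\mathbf n'\|\ge\frac12$. This contradicts (13).

Now let $D>D_*$, and let $(\Phi'',V'')$ be an independent copy of $(\Phi',V')$ under $\mathsf E$. By (11) and (13),

$$\|\Phi'-\Phi''\|\le3D,\qquad\mathsf E\|\Phi'-\Phi''\|^2=2D^2\big(\mathsf E\|\mathbf n'\|^2-\|\mathsf E\mathbf n'\|^2\big)\ge D^2.$$

This forces $\tau\ge1$, because otherwise (9) would bound $\|\Phi'-\Phi''\|$ by $CW^{-5}$. Hence (10) applies, and

$$-\mathsf E\langle\mathbf n',V'\rangle=\frac{\mathsf E\langle\Phi'-\Phi'',V'-V''\rangle}{2D}-\langle\mathsf E\mathbf n',\mathsf EV'\rangle\ge cD_*-\frac{C\beta}{W}.$$

Since $\beta/W=1/C_*$, this contradicts (13) for large $C_*$. Lemma 2 follows. $\square$

#### 4.3.3 Proof of Lemma 3

Let $(y_q)$ be the answers in $\widehat a$. Draw a random path from the root by $u_t\sim P_t(\cdot\mid y_{q_t})$ and $q_{t+1}=(q_t,u_t)$. In this proof, *negligible* means of probability at most $C/H$.

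**Step 1: the attack is undetectable.** Given $I$, the size of $\mathcal U$ is binomial with mean at least $H^2$. So the event $|\mathcal U|<N$ is negligible.

Let $\mathcal F$ consist of $I$, the sets $O_i$, and the keys and signs indexed outside $\mathcal U$. Write $\xi_i$ for the array behind sample $i$ *after* the attack. Given $\mathcal F$ and $I^*$, the arrays $(\xi_i)_{i\in I}$ and the internal part of $\theta$ are independent Gaussian arrays. Together with $\mathcal F$, they determine the reported data. This has two consequences.

- Given $\mathcal F$, the set $I^*$ is independent of these arrays, of $\widehat a$ and of the path.
- Given $\mathcal F$, the signs $(\chi_\nu)_{\nu\in\mathcal U}$ are uniform and independent of all the keys, of $\widehat a$ and of the path.

**Step 2: a small residual gives accurate answers.** Suppose that the parameters are regular and $\rho(\widehat a)<\gamma^{K+2}$. Then $\|\mathbf c_t\|,\|\mathbf e_t\|\le\gamma$ for all $t$.

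Let $\pi_t$ be the law of $q_t$ given $\widehat a$. For fixed answers, the map $\psi_t\mapsto U_{t+1}$ is a linear isometry that sends $\sqrt{\pi_t}$ to $\sqrt{\pi_{t+1}}$. Thus $\|\psi_t-\sqrt{\pi_t}\|\le t\gamma$, and

$$\mathbb E_{q\sim\pi_t}\big(\langle\theta_q,y_q\rangle-\tfrac12\big)^2\le(3H\gamma)^2.$$

By Markov's inequality, apart from a negligible event, the event in the lemma therefore implies

$$|\langle\theta_{q_t},y_{q_t}\rangle-\tfrac12|\le h\qquad(t=1,\dots,K+1).\tag{14}$$

**Step 3: accurate answers overfit $K$ distinct samples.** For an internal node $q\in Q_t$, let $I_q$ be the set of reported samples in which $q$ is visible. Reveal $\mathcal F$ and all the unprojected vectors $\theta_q+\xi_{i,q}$ with $i\in I_q$. This information determines the reported data.

Each $I_q$ is determined by revealed vectors at the ancestors of $q$, so the likelihood factors over the nodes. The posterior of $\theta_q$ is therefore Gaussian, with mean and covariance

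$$\bar\theta_q=\frac1{|I_q|+1}\sum_{i\in I_q}(\theta_q+\xi_{i,q}),\qquad\frac{I_{k_t}}{k_t(|I_q|+1)}.$$

The answers and the path use only the revealed information and independent randomness. Since $k_t\ge H^7$, Chebyshev's inequality gives $|\langle\theta_{q_t}-\bar\theta_{q_t},y_{q_t}\rangle|\le h$ for all $t\le K$, apart from a negligible event.

Discard a further negligible event, so that no reported $v_{i,q}$ is changed by projection and every $\|\xi_{i,q}\|\le2$. By (4), we may also assume that $|\langle v,u_t-y_{q_t}\rangle|\le h$ whenever $v$ is one of $v_{i,q_t}$, $\xi_{i,q_t}$ or $\xi^\nu_{q_t}$.

Under (14), at each internal node $q=q_t$,

$$\sum_{i\in I_q}\big(\langle v_{i,q},y_q\rangle-\tfrac12\big)\ge(|I_q|+1)\big(\tfrac12-2h\big)-\frac{|I_q|}2\ge\frac14.$$

So some $i_t\in I_q$ has $\langle v_{i_t,q},y_q\rangle\ge\frac12+\frac1{4N}\ge\frac12+10h$. It follows that

$$\langle v_{i_t,q},u_t\rangle\ge\tfrac12+9h,\qquad\langle\xi_{i_t,q},u_t\rangle\ge8h.$$

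The first inequality makes every later internal node of the path invisible in sample $i_t$. Hence $i_1,\dots,i_K$ are distinct. By the second inequality, the set

$$Y=\{i\in I:\ \langle\xi_{i,q_t},u_t\rangle>2h\text{ for some }t\}$$

has at least $K$ elements.

**Step 4: one of these samples is likely to be corrupted.** We have $\Pr(|I|>50Np)\le0.02$. Suppose that $|I|\le50Np$.

If $f=0$, then $|Y|\ge K$ is impossible. If $f\ge1$ and $|Y|\ge K$, then either $I^*=I$, or Step 1 shows that $I^*$ misses $Y$ with conditional probability at most $(1-f/|I|)^K\le e^{-3}$. Thus

$$\Pr(|Y|\ge K,\ Y\cap I^*=\varnothing)\le0.07.\tag{15}$$

If $Y$ meets $I^*$ and $|\mathcal U|\ge N$, then $\mathcal M(q_{K+1})$ meets $\mathcal U$.

**Step 5: the last answer is then a guess.** By regularity, at most $2/h^2$ keys satisfy $\langle\xi_q^\nu,y_q\rangle>h$ at each internal node. On the event retained in Step 3, this gives $|\mathcal M(q_{K+1})|\le2K/h^2\le H^6$.

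Consider the event that $\mathcal M(q_{K+1})$ has at most $H^6$ elements and meets $\mathcal U$. It does not involve the signs indexed by $\mathcal U$, and on it $\theta_{q_{K+1}}$ has one of these signs as a factor. By Step 1, the probability that this event occurs together with $\theta_{q_{K+1}}y_{q_{K+1}}>0$ is at most $\frac12$. But (14) requires that inequality.

Combining this bound with (15), the probability in the lemma is at most $0.5+0.07+C/H\le0.6$. $\square$

#### 4.3.4 Proofs of Theorems 3 and 4

Apply Lemma 2 with $T=\lceil\ln(1/\zeta)\rceil$. Then $T\le25K\ln H$, $W^2\le C\ln H$ and $\gamma^{K+2}\ge40e^{-T}$. For large $H_0$, both $2H^{-2}$ and the diameter of $\mathcal P$ are at most $W^{-5}$.

Put $\Gamma=C\ln(eN)$ with $C$ large, and let $J=\mathbb EJ_z$, averaged over informative samples. Every $J_z$ is $\Gamma^2$-Lipschitz and $\Gamma^4$-smooth, with initial gap at most $\Gamma K$.

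For regular parameters, Lemmas 1 and 2 show that $\|\nabla J(w)\|<1/\Gamma$ implies $\rho(\operatorname{dec}(w))<\gamma^{K+2}$. The map $\operatorname{dec}$ does not depend on the hidden parameters. By Lemma 3, every randomized function $\widehat w$ of the attacked data therefore satisfies

$$\Pr\big(\|\nabla J(\widehat w)\|<1/\Gamma\big)\le0.6+1/H<2/3.\tag{16}$$

Under the attack, the output of any protocol is such a function. By averaging, for each protocol (16) holds for some fixed value of the hidden parameters.

It remains to rescale. Given $0<\varepsilon\le\sigma$ and $L_1>0$, set

$$p=(\varepsilon/\sigma)^{r'},\qquad\lambda=\frac{\varepsilon}{18\Gamma^3},\qquad\mu=\frac{\lambda\Gamma^4}{L_1}.$$

Let $\ell(w,z)=(\lambda\mu/p)\,J_z(w/\mu)$ for informative $z$, and let $\ell=0$ for blank samples. Then $R(w)=\lambda\mu J(w/\mu)$ is $L_1$-smooth. For every value of the hidden parameters,

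$$\mathbb E\|\nabla\ell(w,z)\|^r\le p^{1-r}(\lambda\Gamma^2)^r\le\sigma^r,\qquad R(0)-\inf R\le\frac{\varepsilon^2K}{324L_1}.\tag{17}$$

By (16), no protocol has accuracy $\varepsilon/(20\Gamma^4)$ over these distributions.

For Theorem 3, take $\varepsilon=\varepsilon_*$ and $L_1=L$. By (2),

$$\varepsilon^2K\le\varepsilon^2+\frac{300N\varepsilon^{2+r'}}{\sigma^{r'}(f+1)}\le301L\Delta.$$

So (17) verifies Assumptions 1 and 2.

For Theorem 4, take $\varepsilon=\bar\varepsilon$ and $L_1=L\sqrt p$. An informative loss is $(L_1/p)$-smooth, so Assumption 3 holds with constant $L_1/\sqrt p=L$. By (3), $Np/(f+1)\ge1$. Hence

$$\varepsilon^2K\le\frac{301N\varepsilon^4}{\sigma^2(f+1)}=301L_1\Delta,$$

and (17) again verifies Assumptions 1 and 2. $\square$

## 5 Conclusions

For smooth non-convex risks in unrestricted dimension, $f\le m/8$ omniscient Byzantine devices reduce the effective sample size from $mn$ to $mn/(f+1)$, up to logarithmic factors. At constant success probability, training on a random set of devices is minimax optimal up to these factors.

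The result has two limitations. First, the hard instances have extremely large dimension. They rule out better dimension-free guarantees, but do not identify the optimal dependence on a given finite $d$. Second, the upper bounds use randomness that the adversary cannot predict. The lower bounds remain valid if the adversary knows the server's random choices, or if a higher success probability is required, but we do not claim that they are tight in those settings.
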